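# Beyond fixed depth: how deep can sparse and low-rank Neural Networks be?

Claude

*Autonomous unpublished manuscript*

## Abstract

At fixed depth, wide networks with sparse, low-rank or orthogonal weights share one Gaussian Process limit. We determine what replaces this equivalence when depth grows with width. For weights invariant under signed permutations of rows and columns, subject to moment conditions, the covariance kernel of a critical network converges to a diffusion that depends on the weights through explicit constants. The weights need not be delocalized: two nonzero weights per neuron can suffice. The essential condition is that the fourth powers of a row sum to less than one in expectation. This threshold is sharp. Beyond it, block-sparse networks have shorter depth scales, a limit with jumps, and finally a frozen phase in which the Edge of Chaos itself moves. For He-initialized ReLU networks with Gaussian blocks of size $d$, the depth scale is $n$ for $d\ge7$, $n/\log n$ for $d=6$, and about $n^{0.45}$ for $d=5$. For $d=3,4$, He initialization is not critical.

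## 1 Introduction

A random network of fixed depth becomes a Gaussian Process (GP) as its width $n$ grows (Matthews et al., 2018). Nait Saada, Naderi and Tanner (2024) carried this picture over to dependent weights. Their Pseudo-IID class consists of row- and column-exchangeable matrices under moment conditions, and includes orthogonal, low-rank and permuted block-sparse weights. They conclude that only the variance of the weights matters, and propose tuning all these networks to the Edge of Chaos (EoC) of the dense model.

**Why let the depth grow?** The purpose of the EoC is to carry signals through very many layers (Poole et al., 2016). A fixed-depth theorem cannot say how many layers a cheap weight matrix supports, or whether its critical variance is still the dense one. It also misses the cheapest networks, those with boundedly many weights per neuron, whose neurons are in general not Gaussian. We give three results.

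1. **Universality.** Theorem 1 gives the joint depth-and-width limit for general exchangeable weights, with a formula for the depth scale. A rank-$k$ layer behaves like a dense layer of width $k$. A sparse layer can behave like a dense layer of width proportional to $n$.
2. **A new limit beyond a sharp threshold.** Theorem 2 shows that sparser or more variable weights have depth scale $n/\log n$ or $n^{\alpha-1}$. In the second case the kernel moves by rank-one jumps, although every weight has all moments.
3. **The exact critical variance.** Theorem 3 locates the EoC of block-sparse linear and ReLU networks, for all depths between logarithmic and exponential in $n$.

### 1.1 Related work

Hanin and Nica (2020) proved a log-normal limit for one input and IID weights at depth proportional to width. Their entry distribution is fixed, which excludes bounded fan-in. Li, Nica and Roy (2022) obtained the covariance SDE for several inputs and Gaussian weights; it is the case $(a,b)=(1,0)$ of Theorem 1. See Li et al. (2026) and Hanin and Jiang (2026) for later developments. Orthogonal weights have been treated by expansions in $1/n$ (Day et al., 2023; Guillen and Gerken, 2026). Quantitative universality theorems for non-Gaussian weights concern the GP regime (Celli, 2026; Giovagnini et al., 2026). To our knowledge, no joint limit was known for general dependent weights or for bounded fan-in.

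Sparse matrix products are related to directed polymers. A formula of the type in Theorem 3 was predicted by Cook and Derrida (1990), and proved on trees by Derrida, Evans and Speer (1993). The scales $n$, $n/\log n$ and $n^{\alpha-1}$ also occur in population models with heavy-tailed offspring (Schweinsberg, 2003). Here the heavy tails are created by the network.

Theorem 1 is proved by stochastic averaging. Theorem 2 uses known facts on the smoothing transform, a central limit argument as in Bassetti, Ladelli and Matthes (2011), and exponential duality as in Mytnik (1998). Its main step is a test function that cancels the effect of any single large neuron, in the spirit of Goldie's (1991) implicit renewal theory.

### 1.2 Organization of the paper

Section 2 states the theorems. Section 3 gives examples and consequences, and Section 4 lists what remains open. Appendices A–C contain the proofs, and Appendix D the lemmas they use.

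## 2 Depth-and-width limits for exchangeable weights

Fix $m$ inputs. The preactivations at layer $\ell$ form a matrix $X_\ell\in\mathbb R^{n\times m}$, with one row per neuron. We study
$$X_{\ell+1}=W_{\ell+1}\,\phi(X_\ell),\qquad K_\ell=K(X_\ell),\qquad K(X):=\tfrac1nX^\top X,$$
where the $W_\ell$ are independent copies of an $n\times n$ matrix $W$. There are no biases, as at the critical point of ReLU. The rows of $X_0$ are IID from a fixed symmetric law with all moments and covariance $\Sigma\succ0$. A Gaussian first layer applied to linearly independent inputs is an example.

**Definition 1.** A square random matrix $W$ is *signed-exchangeable* if $PWQ$ has the law of $W$ for all signed permutation matrices $P,Q$, and each row has expected squared norm one.

Any normalized matrix becomes signed-exchangeable once its rows and columns are shuffled and given random signs.

**Definition 2.** Let $W_{1\cdot}$ be the first row of $W$. Put
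$$q=\mathbb E\sum_jW_{1j}^4,\qquad r=\mathbb E\|W_{1\cdot}\|^4,\qquad \kappa=\frac{r-q}{1-q}\quad(q<1).$$
Write $W^\top W-I=S_0I+S_1+S_2$, with $S_0$ scalar, $S_1$ diagonal and traceless, and $S_2$ zero on the diagonal. Put
$$v_0=\mathbb ES_0^2,\qquad v_1=\frac{\mathbb E\|S_1\|_F^2}{n^2},\qquad v_2=\frac{\mathbb E\|S_2\|_F^2}{n^2},\qquad \zeta^2=S_0^2+\frac{\|S_1+S_2\|_F^2}{n^2},$$
$$a_n=v_2+\kappa v_1,\qquad b_n=v_0+(\kappa-1)v_1 .$$

Since $r\ge1$, we have $\kappa\ge1$.

### 2.1 The diffusive regime

**Definition 3.** Signed-exchangeable weights are *diffusive on the depth scale* $N=N_n\to\infty$ if

- (i) $\limsup_n q<1$;
- (ii) $\sup_n\mathbb E\|W_{1\cdot}\|^6<\infty$;
- (iii) the variables $N\zeta^2$ are uniformly integrable;
- (iv) $Na_n\to a$ and $Nb_n\to b$.

Condition (iii) is of Lindeberg type, and (iv) fixes the scale. Given sign symmetry, the eighth-moment Pseudo-IID condition implies (ii) and $q=O(1/n)$. Condition (i) is far weaker.

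Let $G(K)=\mathbb E\,|g||g|^\top$ for $g\sim\mathcal N(0,K)$, with entrywise absolute values. We consider two activations, with a parameter $\delta=\delta_n$ and a constant $\gamma\ge0$.

| | $\phi(x)$ | Scaling | Drift $\beta(K)$ |
|---|---|---|---|
| (R) | $(x+\delta\lvert x\rvert)/\sqrt{1+\delta^2}$ | $N\delta^2\to\gamma$ | $\gamma\,(G(K)-K)$ |
| (T) | $\tanh(\delta x)/\delta$ | $\kappa N\delta^2\to\gamma$ | $-\gamma\,(\mathrm{diag}(K)K+K\,\mathrm{diag}(K))$ |

Case (R) is the shaped ReLU, and includes linear networks. Case (T) is an ordinary critical tanh network with inputs of size $\delta$, measured in units of $\delta$. The unshaped ReLU is treated in Section 3.2.

**Theorem 1 (Universal limit).** *Suppose the weights are diffusive on the scale $N$ and the activation is (R) or (T). Then $K_{\lfloor tN\rfloor}$ converges in distribution, locally uniformly in $t$, to the unique solution of*
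$$dK=\beta(K)\,dt+K^{1/2}\,d\Xi\,K^{1/2},\qquad K(0)=\Sigma. \tag{1}$$
*Here $\Xi$ is the centered Brownian motion in symmetric matrices with*
$$\operatorname{Var}\operatorname{tr}(\theta\,\Xi_t)=t\,\big[\,2a\operatorname{tr}\theta^2+b\,(\operatorname{tr}\theta)^2\,\big]\quad\text{for all symmetric }\theta .$$

The kernel is not a Markov chain at finite width. The reason it becomes one is that a product of $h$ layers has fourth-power sum about $q^h$. Depth therefore supplies the averaging that a single sparse layer lacks.

### 2.2 Block-sparse weights beyond the diffusive regime

**Definition 4.** Fix $d\ge2$ and a signed-exchangeable $d\times d$ matrix $B$ with all moments. For $n$ divisible by $d$, *block-sparse weights* are
$$W=\Pi\,\mathrm{diag}(B_1,\dots,B_{n/d})\,\Pi',$$
with independent copies $B_j$ of $B$ and independent uniform permutation matrices $\Pi,\Pi'$. Put
$$\Lambda(s)=d\,\mathbb E|B_{11}|^{2s}\quad(s>0),\qquad \Lambda(0)=d\,\mathbb P(B_{11}\ne0).$$

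The function $\log\Lambda$ is convex, $\Lambda(1)=1$, and $\Lambda(2)=q$. If $\Lambda(2)<1$, Theorem 1 applies with $N=n$. The next theorem treats the case $\Lambda'(1)<0$, $\Lambda(2)\ge1$.

**Theorem 2 (Anomalous limits).** *Consider a linear network with block-sparse weights. Suppose that $\Lambda(\alpha)=1$ for some $\alpha\in(1,2]$, and that $\log|B_{11}|$ is non-lattice given $B_{11}\neq0$. Set*
$$N=n^{\alpha-1}\quad(\alpha<2),\qquad N=n/\log n\quad(\alpha=2).$$
*Then the finite-dimensional distributions of $K_{\lfloor tN\rfloor}$ converge to those of (1) with $\beta=0$ and the following noise, where $c\in(0,\infty)$ depends only on the law of $B$.*

- *If $\alpha=2$, then $\Xi$ is the Brownian motion with $a=b=2c$.*
- *If $\alpha<2$, then $\Xi$ is the centered pure-jump Lévy process with jumps $y\,zz^\top$, where $(y,z)$ has intensity $c\,\Gamma(-\alpha)^{-1}y^{-1-\alpha}dy\otimes\mathcal N(0,I_m)$ on $(0,\infty)\times\mathbb R^m$.*

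When $\Lambda'(1)>0$, preserving the variance no longer preserves the signal.

**Theorem 3 (Growth rate).** *Consider a linear network with block-sparse weights, one input, and $\Lambda(0)>1$. If $L/\log n\to\infty$ and $(\log L)/n\to0$, then, in probability,*
$$\frac1L\log K_L\longrightarrow\lambda:=\inf_{0<s\le1}\frac{\log\Lambda(s)}{s}.$$

By convexity, $\lambda=0$ if $\Lambda'(1)\le0$, and $\lambda<0$ otherwise. Multiplying the weights by $\sigma$ multiplies $K_L$ by $\sigma^{2L}$, so the critical gain is $\sigma^2=e^{-\lambda}$.

## 3 The limits in practice

### 3.1 Examples of diffusive weights

In each example $N\zeta^2$ is bounded in $L^2$, which gives (iii).

**IID weights.** Entries from a fixed symmetric law with all moments, scaled to variance $1/n$, give $N=n$ and $(a,b)=(1,0)$.

**Low-rank weights.** Let $W=CP$, with $C$ a Haar $n\times k$ isometry and $P$ having IID $\mathcal N(0,1/k)$ entries. Then $q=O(1/n)$, $v_2\sim1/k$ and $v_0,v_1=O(1/(kn))$. For any $k\to\infty$ we obtain the dense limit, with $N=k$.

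**Orthogonal weights.** Here $\zeta=0$. If $\limsup q<1$, then $a=b=0$ on every scale $N$, however large. This covers Haar matrices, shuffled Hadamard matrices, and shuffled $2\times2$ rotations by $45^\circ$, for which $q=1/2$.

**Gaussian blocks.** Let $B$ have IID $\mathcal N(0,1/d)$ entries. Then $q=3/d$ and $r=1+2/d$. Also $nv_0,nv_1\to2/d$ and $nv_2=1-1/d$. For $d\ge4$ and $N=n$,
$$a=\frac{(d-1)^2}{d(d-3)},\qquad b=\frac{2(d-1)}{d(d-3)}.$$
If $d\to\infty$, however slowly, the dense limit is recovered. For linear networks, $d=3$ has scale $n/\log n$, and $d=2$ has $\lambda<0$.

### 3.2 ReLU networks with He initialization

Take one input and $\phi=\sqrt2\,\mathrm{ReLU}$. The signs of the preactivations are fair, mutually independent, and independent of their magnitudes. As in Hanin and Nica (2020), the magnitudes of the activations therefore evolve as in a linear network with weights $\sqrt2DW$, where $D$ is an independent diagonal matrix of fair $0/1$ variables. These weights are again signed-exchangeable, so our theorems apply to $\|\phi(X_\ell)\|^2/n$.

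For Gaussian blocks, the modified weights have
$$\Lambda(s)=\frac d2\Big(\frac4d\Big)^s\frac{\Gamma(s+1/2)}{\sqrt\pi},\qquad q=\frac6d,\qquad r=2+\frac4d,$$
and $(nv_0,nv_1,nv_2)\to(1+4/d,\;5/d,\;2-2/d)$. This gives the following table, in which decimals are rounded evaluations of the formulas.

| Block size | Depth scale | Squared norm at $\sigma_W^2=2$ | Critical $\sigma_W^2$ |
|---|---|---|---|
| $d\ge7$ | $n$ | geometric Brownian motion, variance rate $\frac{5(d-1)}{d-6}$ | $2$ |
| $d=6$ | $n/\log n$ | geometric Brownian motion | $2$ |
| $d=5$ | $n^{\alpha-1}$, $\alpha\approx1.45$ | jump process | $2$ |
| $d=4$ | at most of order $\log n$ | exponential decay | $2.0015$ |
| $d=3$ | at most of order $\log n$ | exponential decay | $2.157$ |

As $d\to\infty$, the variance rate tends to the dense value $5$ of Hanin and Nica.

### 3.3 Implications

**Bayesian Neural Networks.** With a Gaussian readout at depth $\lfloor tN\rfloor$, $t>0$, the outputs in Theorem 1 converge to $\mathcal N(0,K(t))$ with $K(t)$ random. This law is Gaussian exactly when $a=b=0$. In the diffusive regime, the GP prior is thus valid at depth $L$ precisely when $L(a_n+b_n)\to0$.

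**Depth per parameter.** With $P$ parameters per layer, the dense and low-rank Gaussian examples have depth scale $O(\sqrt P)$. Gaussian blocks of size seven give a ReLU network depth scale of order $P$.

**Edge of Chaos.** For block-sparse linear and ReLU networks with $\Lambda(0)>1$, matching the dense variance gives the critical point if and only if $\Lambda'(1)\le0$.

## 4 Conclusion

The equivalence of exchangeable initializations extends to growing depth once the variance is supplemented by $a_n$ and $b_n$ (and $\kappa$ for tanh), provided $q<1$. For block-sparse weights, a single function $\Lambda$ determines how the equivalence fails.

Our results concern initialization, and assume sign symmetry and zero biases. Theorems 2 and 3 reach nonlinear networks only through the one-input reduction of Section 3.2. We have not determined the fluctuations when $\Lambda'(1)\ge0$.

## Appendix A. Proof of Theorem 1

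For $X$ with rows $x_i$, symmetric $\theta$, and $g\sim\mathcal N(0,K)$, write
$$M_p(X)=\frac1n\sum_i\|x_i\|^p,\qquad M_\theta(X)=\frac1n\sum_i(x_i^\top\theta x_i)^2,$$
$$Q_2(\theta,K)=\mathbb E(g^\top\theta g)^2=(\operatorname{tr}\theta K)^2+2\operatorname{tr}(\theta K\theta K).$$
Flipping the signs of rows of $X_\ell$ changes neither its law nor its kernel. We may therefore use the recursion $X_{\ell+1}=W_{\ell+1}\hat X_\ell$ with $\hat X_\ell=\phi(E_\ell X_\ell)$, where $E_\ell$ is a fresh diagonal matrix of fair signs. Let $\mathcal F_\ell$ be the history up to $X_\ell$, excluding $E_\ell$.

### A.1 Step 1: Localization and a moment bound

By Lemma 1 and the form of $\phi$, $\operatorname{tr}K_\ell$ is a nonnegative supermartingale. Hence $\tau=\min\{\ell:\operatorname{tr}K_\ell>R\}$ satisfies
$$\mathbb P(\tau<\infty)\le\operatorname{tr}\Sigma/R. \tag{2}$$

Put $q_p=\mathbb E\sum_j|W_{1j}|^p$. Hölder's inequality gives $q_p\le q^{(6-p)/2}q_6^{(p-4)/2}$ for $4\le p\le6$. By (i) and (ii), we can fix $p\in(4,6]$ with $\limsup q_p<1$. Since $|\phi(x)|\le(1+\delta)|x|$ and $\delta\to0$, Lemma 2 gives a constant $\vartheta<1$ such that, for large $n$,
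$$\mathbb E[M_p(X_{\ell+1})\mid\mathcal F_\ell]\le\vartheta M_p(X_\ell)+C(\operatorname{tr}K_\ell)^{p/2}.$$
Iterate this on $\{\ell<\tau\}$. For the $j$ further layers below, use $(\operatorname{tr}K)^{p/2}\le M_p$. We obtain
$$\sup_\ell\mathbb E[M_p(X_{\ell+j});\,\ell<\tau]\le C_{R,j}\qquad(j\ge0). \tag{3}$$
In particular, $M_4(X_{\ell+j})\mathbf 1_{\ell<\tau}$ is uniformly integrable. In this appendix, $\xi_\ell=o(1)$ means $\sup_\ell\mathbb E[\|\xi_\ell\|;\ell<\tau]\to0$ for each fixed $R$.

### A.2 Step 2: The increments of the kernel

Split $\Delta=K_{\ell+1}-K_\ell$ into $\Delta'=K(\hat X_\ell)-K_\ell$ and $\Delta''=K_{\ell+1}-K(\hat X_\ell)$.

In case (R), put $\hat G(X)=\frac1n\sum_i|x_i||x_i|^\top$. Then
$$(1+\delta^2)\Delta'=\delta^2\big(\hat G(X_\ell)-K_\ell\big)+\frac\delta n\sum_i\varepsilon_i\big(x_i|x_i|^\top+|x_i|x_i^\top\big).$$
The last term is conditionally centered, with second moment at most $C\delta^2M_4/n$. Therefore
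$$N\,\mathbb E[\Delta'\mid\mathcal F_\ell]=\gamma\big(\hat G(X_\ell)-K_\ell\big)+o(1),\qquad N\|\Delta'\|^2=o(1).$$

In case (T), put $V(X)=\frac1{3n}\sum_i\big(x_i^{3}x_i^\top+x_i(x_i^{3})^\top\big)$, with entrywise cubes. Taylor's formula gives
$$N\|\Delta'+\delta^2V(X_\ell)\|\le\frac Cn\sum_i\min(\delta^2\|x_i\|^6,\|x_i\|^4)\le C\delta^{p-4}M_p=o(1).$$
Also $N\|\Delta'\|^2\le CM_4\min(\delta^2M_4,R)=o(1)$.

In both cases $|M_\theta(\hat X_\ell)-M_\theta(X_\ell)|\le C(\delta M_4+\delta^{p-4}M_p)$. Define
$$\Psi_\theta(X)=M_\theta(X)-\kappa\,Q_2(\theta,K(X)),\qquad \Psi_G(X)=\hat G(X)-G(K(X)).$$
By (iii), each $Nv_j$ is bounded. Lemma 1 shows that $\Delta''$ is conditionally centered. With the bounds on $\Delta'$, it also gives
$$N\,\mathbb E[(\operatorname{tr}\theta\Delta)^2\mid\mathcal F_\ell]=2a\operatorname{tr}(\theta K_\ell\theta K_\ell)+b(\operatorname{tr}\theta K_\ell)^2+Nv_1\Psi_\theta(X_\ell)+o(1). \tag{4}$$
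Likewise, $N\,\mathbb E[\Delta\mid\mathcal F_\ell]-\beta(K_\ell)$ equals $\gamma\Psi_G(X_\ell)+o(1)$ in case (R). In case (T), by polarization, its entries are $o(1)$ plus bounded deterministic combinations of finitely many $\Psi_\theta(X_\ell)$.

By Lemma 3 and (3), we can write $N\|\Delta''\|^2\mathbf 1_{\ell<\tau}=N\zeta^2U$ with $\mathbb E[U^{p/4}\mid\zeta]\le C_R$. Splitting according to the size of $N\zeta^2$ and using (iii) shows that these variables are uniformly integrable. Hence, for every $\epsilon>0$,
$$N\|\Delta\|^2\mathbf 1_{\|\Delta\|>\epsilon}=o(1). \tag{5}$$

### A.3 Step 3: Averaging over layers

We claim that, for $\Psi=\Psi_\theta$ and, in case (R), for $\Psi=\Psi_G$,
$$\lim_{h\to\infty}\limsup_n\,\sup_\ell\,\mathbb E\big[\,\|\mathbb E[\Psi(X_{\ell+h})\mid\mathcal F_\ell]\|;\ \ell<\tau\big]=0. \tag{6}$$
For fixed $j$, the estimates of Step 2 and (3) show that $(K_{\ell+j}-K_\ell)\mathbf 1_{\ell<\tau}$ tends to zero in probability, uniformly in $\ell$. It is bounded in $L^{p/2}$, so it tends to zero in $L^2$. The kernel may thus be treated as constant over $h$ layers.

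**Fourth moments.** The second identity of Lemma 1 and the relation $q\kappa+r-q=\kappa$ give
$$\mathbb E[\Psi_\theta(X_{\ell+j+1})\mid\mathcal F_\ell]=q\,\mathbb E[\Psi_\theta(X_{\ell+j})\mid\mathcal F_\ell]+o(1).$$
Iterating proves (6) for $\Psi_\theta$.

**The ReLU drift.** Let $P=W_{\ell+h}E_{\ell+h-1}\cdots W_{\ell+1}E_\ell$. This matrix is signed-exchangeable and independent of $\mathcal F_\ell$. Each weight matrix is an isometry in mean square, and $|\phi(x)-x|\le2\delta|x|$. Thus, on $\{\ell<\tau\}$,
$$\mathbb E\big[n^{-1}\|X_{\ell+h}-PX_\ell\|_F^2\mid\mathcal F_\ell\big]\le4h^2\delta^2R,$$
and so $\hat G(X_{\ell+h})-\hat G(PX_\ell)=o(1)$.

For a vector $y$, Lemma 1 yields
$$\mathbb E\|Wy\|_4^4\le q\|y\|_4^4+C\frac{\|y\|_2^4}n,\qquad \frac{\mathbb E\|Wy\|_2^4}n\le C\frac{\|y\|_2^4}n+2v_1\|y\|_4^4 .$$
Start from a coordinate vector and iterate $h$ times. Since $v_1\to0$, the quantity $q(P)=\frac1n\mathbb E\sum_{ij}P_{ij}^4$ is at most $q^h$ plus a term vanishing as $n\to\infty$. Apply Lemma 4 to each row of $P$ and average. For every $\eta>0$,
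$$\big\|\mathbb E[\hat G(PX_\ell)\mid\mathcal F_\ell]-G(K_\ell)\big\|\le M_4(X_\ell)^{1/2}\big(\eta+C_\eta\,q(P)^{1/2}\big).$$
Letting $n\to\infty$, then $h\to\infty$, then $\eta\to0$ proves (6).

**Time averages.** It follows that, for each $T$,
$$\max_{k\le TN}\Big\|\frac1N\sum_{\ell<k\wedge\tau}\Psi(X_\ell)\Big\|\to0\quad\text{in probability}. \tag{7}$$
Indeed, replacing $X_\ell$ by $X_{\ell+h}$ changes the sum by at most $2h$ terms. By (3), the largest possible such term is $O(N^{4/p})$ in $L^{p/4}$. Next, the variables
$$\mathbf 1_{\ell<\tau}\big(\Psi(X_{\ell+h})-\mathbb E[\Psi(X_{\ell+h})\mid\mathcal F_\ell]\big)$$
form $h$ martingale difference sequences, one for each residue of $\ell$ modulo $h$. They are bounded in $L^{p/4}$, with $1<p/4\le2$. By Burkholder's inequality, their maximal partial sums are also $O(N^{4/p})=o(N)$. The remaining conditional expectations are controlled by (6).

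### A.4 Step 4: Identification of the limit

By Step 2 and (7), the accumulated conditional means and covariances of the increments approach the time integrals of the coefficients of (1), uniformly on $[0,T]$ in probability. Equation (5) gives the conditional Lindeberg condition. By (2), these statements hold without stopping, and $\sup_\ell\operatorname{tr}K_\ell$ is tight. The coefficients are continuous. The processes are therefore tight with continuous limits, and every limit solves the martingale problem of (1) (Jacod and Shiryaev, 2003, Sections VI.4 and IX.2).

The coefficients are smooth on the positive definite cone, so the solution is unique until it leaves the cone. Its trace is a nonnegative local supermartingale and does not explode. By Itô's formula, $\log\det K$ is a Brownian motion with constant coefficients plus $\int\operatorname{tr}(K^{-1}\beta(K))\,dt$. The integrand is at least $-\gamma m$ in case (R), and equals $-2\gamma\operatorname{tr}K$ in case (T). The solution therefore never leaves the cone. ∎

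## Appendix B. Proof of Theorem 2

For a law $\mu$ on $\mathbb R^m$, let $\mathcal T\mu$ be the law of $\sum_jB_{1j}\xi_j$, with $\xi_j$ IID from $\mu$. Then $\mathcal T^h\mu$ is the law of $\sum_kc_k\xi_k$. Here $k$ runs over the leaves of a $d$-ary tree of height $h$, and $c_k$ is the product of the weights along the path to $k$. Given their magnitudes, the $c_k$ have independent fair signs. Moreover $\mathbb E\sum_k|c_k|^{2s}=\Lambda(s)^h$.

We use two known results, whose moment hypotheses hold because $B$ has all moments.

**(S1)** (Biggins, 1977.) If $\Lambda'(1)<0$, the martingale $\sum_kc_k^2$ converges almost surely and in $L^1$. Its limit $Y$ has mean one and satisfies $Y\overset d=\sum_jB_{1j}^2Y_j$, with independent copies on the right. Using columns instead of rows gives $Z\ge0$ with mean one and $Z\overset d=\sum_iB_{i1}^2Z_i$.

**(S2)** (Guivarc'h, 1990; Liu, 2000, Theorem 2.2.) Under the hypotheses of Theorem 2, $\mathbb P(Z>x)\sim c_Zx^{-\alpha}$ with $0<c_Z<\infty$.

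By strict convexity, $\Lambda'(1)<0$ and $\Lambda<1$ on $(1,\alpha)$. Fix $p\in(2,2\alpha)$. Then $q_p=\Lambda(p/2)<1$, so (2) and (3) hold by the same proof. Consequently $M_p(X_\ell)$ is tight, uniformly in $n$ and $\ell$.

### B.1 Step 1: The distribution of neurons in a layer

Let $\mu_\ell$ be the empirical law of the rows of $X_\ell$. We claim that, if $\ell_n\to\infty$, every limit point of $\mu_{\ell_n}$ is almost surely the law of $\sqrt Y g$. Here $g\sim\mathcal N(0,K)$ is independent of $Y$, and $K$ is the corresponding limit of $K_{\ell_n}$.

Two output rows in different blocks use independent weights and $2d$ distinct, uniformly chosen input rows. So, for bounded $f$ and given $X_\ell$, the average $\mu_{\ell+1}(f)$ has mean $\mathcal T\mu_\ell(f)+O(1/n)$ and variance $O(1/n)$.

Take a joint subsequential limit $(\mu^{(h)})_{h\ge0}$ of $(\mu_{\ell_n-h})_{h\ge0}$. Since $\mathcal T$ is weakly continuous, $\mu^{(0)}=\mathcal T^h\mu^{(h)}$ for all $h$. The $p$-th moments of the $\mu^{(h)}$ are tight uniformly in $h$. Almost surely, they are therefore bounded along some sequence $h\to\infty$. Along a further subsequence, the second-moment matrices converge to some $K$.

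Now $\sum_kc_k^2\to Y$, and $\sum_k|c_k|^p\to0$ in probability. Lyapunov's central limit theorem, applied conditionally on the $|c_k|$, identifies $\mu^{(0)}$ as the law of $\sqrt Yg$. Its second-moment matrix is $K$, since $\mathbb EY=1$. By tightness of $M_p$, this matrix is also the limit of $K_{\ell_n}$.

### B.2 Step 2: A test function that ignores a single large neuron

Let $\psi(t)=\mathbb Ee^{-tZ}$. Put $\omega(t)=t^{\alpha-1}$ if $\alpha<2$, and $\omega(t)=t\log(e+1/t)$ if $\alpha=2$. Then $\omega$ is increasing, and
$$N\omega(1/n)\to1,\qquad \omega(st)\le(1+s)\omega(t),\qquad t\wedge1\le\omega(t).$$
Integrating the tail in (S2) gives
$$|\psi'(t)+1|+t\psi''(t)\le2\,\mathbb E[Z\min(tZ,1)]\le C\omega(t),\qquad \psi(t)-1+t\sim c_1t\,\omega(t)\quad(t\downarrow0). \tag{8}$$
Here $c_1=c_Z\Gamma(2-\alpha)/(\alpha-1)$ if $\alpha<2$, and $c_1=c_Z$ if $\alpha=2$.

For $u=(u_1,\dots,u_d)\in(\mathbb R^m)^d$, define
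$$H(u)=\prod_i\psi(\|u_i\|^2),\qquad \Phi(u)=\mathbb EH(Bu)-H(u).$$
The fixed-point equation for $Z$ says that *$\Phi(u)=0$ whenever only one $u_j$ is nonzero*.

The Hessian of $x\mapsto\psi(\|x\|^2)$ is $2\psi'I+4\psi''xx^\top$, and its gradient is at most $C(\|x\|\wedge1)$ in norm. By (8) and the product rule,
$$\|\nabla^2H(u)+2I\|\le C\omega(\|u\|^2).$$
Since $\mathbb EB^\top B=I$, it follows that $\|\nabla^2\Phi(u)\|\le C\omega(\|u\|^2)$.

Suppose $u_1$ has the largest norm, and expand $\Phi$ around $(u_1,0,\dots,0)$. The value there is zero. So is the gradient in the other variables, because $\Phi$ is even in each $u_j$. Therefore
$$|\Phi(u)|\le C\sum_{j\ne k}\omega(\|u_j\|^2)\,\|u_k\|^2 . \tag{9}$$
Put $J_n(x)=nN\,\Phi(x/\sqrt n)$. Then (9) gives
$$|J_n(x)|\le C\sum_{j\ne k}(1+\|x_j\|^2)\|x_k\|^2. \tag{10}$$
This bound is only quadratic in each neuron, so the $p$-th moment is enough to control it.

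By (8), $nN(\psi(t/n)-1+t/n)$ converges to $c_1t^\alpha$ locally uniformly, and is at most $Ct(1+t)$. Expand the products in $\Phi$. The terms of order $1/n$ cancel, and the cross terms contribute $O(N/n)$ to $J_n$. Hence, locally uniformly,
$$J_n\to c_1J,\qquad J(x)=\mathbb E\sum_i\|(Bx)_i\|^{2\alpha}-\sum_j\|x_j\|^{2\alpha}. \tag{11}$$

### B.3 Step 3: The limiting generator

For positive semidefinite $\theta,K$ and $g\sim\mathcal N(0,K)$, put
$$e(\theta,K)=e^{-\operatorname{tr}\theta K},\qquad Q_\alpha(\theta,K)=\mathbb E(g^\top\theta g)^\alpha .$$
Fix $\theta\succ0$, and let
$$F(X)=\prod_{i\le n}\psi(x_i^\top\theta x_i/n),\qquad D_\ell=N\big(\mathbb E[F(X_{\ell+1})\mid\mathcal F_\ell]-F(X_\ell)\big).$$
We have $\max_i\|x_i\|^2/n\le n^{2/p-1}M_p^{2/p}$, which tends to zero in probability. Hence so does $F(X_\ell)-e(\theta,K_\ell)$.

The input permutation divides the vectors $\theta^{1/2}x_i/\sqrt n$ into random groups $u^{(1)},\dots,u^{(n/d)}$. By independence of the blocks,
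$$\mathbb E[F(X_{\ell+1})\mid\mathcal F_\ell]=F(X_\ell)\;\mathbb E\prod_j(1+z_j),\qquad z_j=\frac{\Phi(u^{(j)})}{H(u^{(j)})},$$
where the last expectation is over the grouping.

Work on $\{\ell<\tau\}$. Jensen's inequality gives $H(u^{(j)})\ge e^{-\operatorname{tr}\theta K_\ell}$, so (9) bounds $\sum_j|z_j|$ by a constant. Thus
$$\Big|\prod_j(1+z_j)-1-\sum_jz_j\Big|\le C\sum_{j\ne k}|z_j||z_k|.$$
Distinct groups contain distinct neurons, so by (10) the right side has expectation $O(N^{-2})$. Consequently,
$$D_\ell=\frac{F(X_\ell)}d\,\mathbb E\left[\frac{J_n(\sqrt n\,u^{(1)})}{H(u^{(1)})}\right]+O(1/N),\qquad |D_\ell|\le C_{R,\theta}. \tag{12}$$

When $M_p(X_\ell)$ is bounded, the denominator in (12) tends to one uniformly, and (10) makes the numerator uniformly integrable. By (11) and Step 1, the limit is computed by evaluating $c_1J$ at IID vectors $\sqrt{Y_j}\,\theta^{1/2}g_j$. Conditionally on $B$ and the $Y_j$, all the vectors appearing in $J$ are Gaussian. Using $\Lambda(\alpha)=1$, the expectation of $J$ is $d\,c_2\,Q_\alpha(\theta,K)$, where
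$$c_2=\mathbb E\Big[\Big(\sum_jB_{1j}^2Y_j\Big)^\alpha-\sum_j\big(B_{1j}^2Y_j\big)^\alpha\Big].$$
This constant is finite by (10). It is positive because strict convexity forces $\Lambda(0)>1$, so a row has two nonzero entries with positive probability.

Put $c=c_1c_2$ and $\mathfrak h=c\,Q_\alpha\,e$. We have shown that, for $t>0$ and $\ell=\lfloor tN\rfloor$,
$$\big(D_\ell-\mathfrak h(\theta,K_\ell)\big)\mathbf 1_{\ell<\tau}\to0\quad\text{in probability}.$$
The function $\mathfrak h$ is bounded, since $Q_\alpha\le3(\operatorname{tr}\theta K)^\alpha$. It is symmetric in $(\theta,K)$, since it depends only on the eigenvalues of $\theta K$.

Write $K^n(t)=K_{\lfloor tN\rfloor}$. Apply bounded convergence to the martingale $F(X_{\ell\wedge\tau})-N^{-1}\sum_{j<\ell\wedge\tau}D_j$. After passing to $e$ and $\mathfrak h$, removing the stopping costs $O(1/R)$ by (2). Hence, for $s<t$ and any $\mathcal F_{\lfloor sN\rfloor}$-measurable $U_n$ with $|U_n|\le1$,
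$$\mathbb E\,U_n\Big[e(\theta,K^n(t))-e(\theta,K^n(s))-\int_s^t\mathfrak h(\theta,K^n(x))\,dx\Big]\to0. \tag{13}$$

### B.4 Step 4: Conclusion by duality

For $\alpha=2$, the limit process exists by Section A.4. For $\alpha<2$, let $\nu$ be the Lévy measure of $\Xi$. Let $\Upsilon$ be the pure-jump Lévy process with jumps $(I+\xi)^{1/2}-I$ at rate $\nu(d\xi)$, and with mean
$$\mathbb E\Upsilon_1=-\tfrac12\int\big((I+\xi)^{1/2}-I\big)^2\nu(d\xi).$$
Solve the linear equation $dA=A_-\,d\Upsilon$ with $A_0=\Sigma^{1/2}$. By Itô's product rule and the rotation invariance of $\nu$, the process $K=AA^\top$ is a positive definite weak solution of (1).

In both cases the generator maps $e(\theta,\cdot)$ to $\mathfrak h(\theta,\cdot)$. For $\alpha=2$ this is the formula for $Q_2$. For $\alpha<2$ it follows from
$$\int_0^\infty(e^{-xy}-1+xy)\,y^{-1-\alpha}dy=\Gamma(-\alpha)x^\alpha .$$
So every weak solution of (1) satisfies (13) with no error.

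Let $\theta_y$ be an independent copy of the limit process, started at $\theta$. Put
$$f_n(x,y)=\mathbb E\,U_n\,e(\theta_y,K^n(s+x)),\qquad h_n(x,y)=\mathbb E\,U_n\,\mathfrak h(\theta_y,K^n(s+x)).$$
The symmetry of $\mathfrak h$ and (13) give, respectively,
$$f_n(x,y)-f_n(x,0)=\int_0^yh_n(x,y')\,dy',\qquad f_n(x,y)-f_n(0,y)=\int_0^xh_n(x',y)\,dx'+o(1).$$
The error is bounded and tends to zero pointwise. Integrate both identities along $x+y=T$. The two double integrals agree, so for every $T$,
$$\int_0^T[f_n(x,0)-f_n(0,x)]\,dx\to0 .$$
Both terms of the integrand are uniformly Lipschitz, up to bounded errors that vanish pointwise. Hence the integrand itself tends to zero:
$$\mathbb E\,U_n\,e(\theta,K^n(t))-\mathbb E\,U_n\,e(\theta_{t-s},K^n(s))\to0. \tag{14}$$

The limit process satisfies (14) exactly. Since $e(\theta,K)e(\theta',K)=e(\theta+\theta',K)$, we can apply (14) repeatedly to a joint Laplace transform, from the last time back to time zero. This gives the same limiting expression for $K^n$ as for $K$. Convergence of the joint Laplace transforms proves the theorem. ∎

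## Appendix C. Proof of Theorem 3

### C.1 Step 1: Upper bound

Let $0<s\le1$. Jensen's inequality over the signs, followed by subadditivity of $x\mapsto x^s$, gives
$$\mathbb EM_{2s}(X_{\ell+1})\le\Lambda(s)\,\mathbb EM_{2s}(X_\ell).$$
Therefore $\mathbb EK_L^s\le Cn^{1-s}\Lambda(s)^L$. Markov's inequality and $L/\log n\to\infty$ give the upper bound.

### C.2 Step 2: An estimate on the tree

Fix $\epsilon>0$, and use the tree weights $c_k$ of Appendix B. We claim that there are $h$ and $0<\varrho<\mathbb P((X_0)_{11}\ne0)$ such that, for independent Bernoulli$(\varrho)$ marks $\eta_k$,
$$\mathbb P\Big(\sum_kc_k^2\eta_k\ge2e^{h(\lambda-\epsilon)}\Big)\ge36\varrho. \tag{15}$$

Suppose first that $\Lambda'(1)\ge0$. Then $\log\Lambda(s)\ge s\lambda$ for all $s>0$. Let $\mathcal N_h$ count the leaves with $c_k^2\ge e^{h(\lambda-\epsilon/2)}$. By Cramér's theorem,
$$\frac1h\log\mathbb E\mathcal N_h\to\inf_{s\ge0}\big[\log\Lambda(s)-s\lambda+s\epsilon/2\big],$$
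which is positive because $\Lambda(0)>1$. Fix $h$ with $\mathbb E\mathcal N_h\ge37$ and $e^{h\epsilon/2}\ge2$. As $\varrho\to0$, the probability that some counted leaf is marked is $\varrho\,(\mathbb E\mathcal N_h+o(1))$. This gives (15).

Suppose now that $\Lambda'(1)<0$, so that $\lambda=0$. Take $\varrho\le\mathbb P(Y>1/2)/40$. Some $s\in(1,2]$ has $\Lambda(s)<1$, so $\sum_kc_k^4\to0$ in probability. By (S1) and Chebyshev's inequality, $\sum_kc_k^2\eta_k\to\varrho Y$ in probability. This gives (15) for large $h$.

### C.3 Step 3: Lower bound

Suppose that at least $\varrho n$ neurons in some layer satisfy $x_i^2\ge z$, and condition on that layer. The ancestry of a neuron $h$ layers later is a tree with probability $1-O(1/n)$. The law of that neuron is therefore within $O(1/n)$ in total variation of the law of $\sum_kc_k\xi_k$, with $\xi_k$ IID from the empirical law. We may couple so that $\xi_k^2\ge z\eta_k$.

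By the Paley–Zygmund inequality, the square of a Rademacher sum is at least half its mean with probability at least $1/12$. With (15), the expected fraction of neurons satisfying $x_i^2\ge ze^{h(\lambda-\epsilon)}$ after $h$ layers is at least $3\varrho-O(1/n)$.

Changing one block, or composing one permutation with a transposition, affects at most $2d^h$ of the outputs. By the Azuma–Hoeffding inequality, the fraction is thus at least $\varrho$, except with probability $e^{-c'n}$.

The hypothesis holds at layer zero for some fixed $z>0$, with probability tending to one. Iterate up to $L'=h\lceil L/h\rceil$. Since $Le^{-c'n}\to0$, we get $K_{L'}\ge\varrho z\,e^{L'(\lambda-\epsilon)}$ with probability tending to one. Finally, $K_\ell$ is a nonnegative martingale, so $\mathbb P(K_{L'}>LK_L)\le1/L$. This transfers the lower bound to $K_L$. ∎

## Appendix D. Lemmas used in the proofs

Throughout, $X$ is deterministic, $K=K(X)$, and $W$ is signed-exchangeable. Write $W=W^\circ\Pi$ in law, where $W^\circ$ is a copy of $W$ and $\Pi$ is an independent uniform signed permutation. The rows of $\Pi X$ are $\varepsilon_jx_{\pi(j)}$. With $S_0,S_1,S_2$ computed from $W^\circ$, and $z_i=x_i^\top\theta x_i$,
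$$\operatorname{tr}\theta\big(K(WX)-K\big)=S_0\operatorname{tr}\theta K+\frac1n\sum_j(S_1)_{jj}z_{\pi(j)}+\frac1n\sum_{j\ne k}(S_2)_{jk}\,\varepsilon_j\varepsilon_k\,x_{\pi(j)}^\top\theta x_{\pi(k)}. \tag{16}$$

**Lemma 1 (Second and fourth moments).** *We have $\mathbb EK(WX)=K$, and*
$$\operatorname{Var}\operatorname{tr}\theta K(WX)=v_0(\operatorname{tr}\theta K)^2+\frac n{n-1}\Big[v_1\big(M_\theta-(\operatorname{tr}\theta K)^2\big)+2v_2\Big(\operatorname{tr}(\theta K\theta K)-\frac{M_\theta}n\Big)\Big],$$
$$\mathbb EM_\theta(WX)=qM_\theta+(r-q)\,\frac{nQ_2(\theta,K)-3M_\theta}{n-1}.$$

*Proof.* The three terms of (16) are centered and uncorrelated. For $j\ne k$,
$$\mathbb Ez_{\pi(j)}z_{\pi(k)}=\frac{n(\operatorname{tr}\theta K)^2-M_\theta}{n-1},\qquad \mathbb E\big(x_{\pi(j)}^\top\theta x_{\pi(k)}\big)^2=\frac{n\operatorname{tr}(\theta K\theta K)-M_\theta}{n-1}.$$
Together with $\operatorname{tr}S_1=0$, these give the variance.

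For the last identity, expand the fourth-order expression in one row of $WX$. After averaging over signs, the four indices are either all equal or form two distinct pairs. The first case has total weight $q$, and each of the three pairings has weight $r-q$. ∎

**Lemma 2 (Higher moments).** *Assume (ii). For $2<p\le6$ and $\eta>0$,*
$$\mathbb EM_p(WX)\le(q_p+\eta)M_p(X)+C_\eta M_2(X)^{p/2}.$$

*Proof.* Let $y_j=W^\circ_{1j}x_{\pi(j)}$ and $t_j=\|y_j\|^2$. Put $T=\sum_jt_j$ and $t_*=\max_jt_j$. Separate the largest term and apply Khintchine's inequality to the rest:
$$\mathbb E_\varepsilon\Big\|\sum_j\varepsilon_jy_j\Big\|^p\le(1+\eta)\sum_jt_j^{p/2}+C_\eta(T-t_*)^{p/2}.$$
The sum on the right has expectation $q_pM_p$, and $q_p$ is bounded by (ii).

For $k=2,3$ we have $(T-t_*)^k\le T^k-\sum_jt_j^k$. Expanding over distinct indices, the right side has expectation at most $CM_2^2$ for $k=2$, and at most $CM_4M_2$ for $k=3$. If $p\le4$, Jensen's inequality gives $\mathbb E(T-t_*)^{p/2}\le CM_2^{p/2}$. If $p>4$, it gives
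$$\mathbb E(T-t_*)^{p/2}\le C(M_4M_2)^{p/6}\le CM_p^{2/3}\big(M_2^{p/2}\big)^{1/3}.$$
Young's inequality and an adjustment of $\eta$ finish the proof. ∎

**Lemma 3 (Size of an increment).** *For $4\le p\le6$,*
$$\mathbb E\big[\|K(WX)-K\|^{p/2}\mid W^\circ\big]\le C\zeta^{p/2}M_p(X).$$

*Proof.* We bound each term of (16), for $\theta$ in a fixed basis. The first term is immediate.

In the second, center the $z_i$ and split $S_1$ into its positive and negative parts. Each resulting sum has negatively associated terms (Joag-Dev and Proschan, 1983). Its convex moments are therefore at most those of independent terms with the same marginals (Shao, 2000). The Marcinkiewicz–Zygmund inequality then gives the bound $C(\|S_1\|_F/n)^{p/2}M_p$.

For the third, hypercontractivity in the signs gives the bound
$$Cn^{-p/2}\,\mathbb E\Big(\sum_{j\ne k}(S_2)_{jk}^2\big(x_{\pi(j)}^\top\theta x_{\pi(k)}\big)^2\Big)^{p/4}.$$
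By Jensen and Cauchy–Schwarz, this is at most $C(\|S_2\|_F/n)^{p/2}M_p$. ∎

**Lemma 4 (One row).** *Let $w\in\mathbb R^n$ and $y=\sum_jw_j\varepsilon_jx_{\pi(j)}$. For every $\eta>0$ there is $C_\eta$, depending only on $\eta$ and $m$, such that*
$$\big\|\,\mathbb E|y||y|^\top-\|w\|_2^2\,G(K)\,\big\|\le M_4(X)^{1/2}\big(\eta\|w\|_2^2+C_\eta\|w\|_4^2\big).$$

*Proof.* By homogeneity, take $\|w\|_2=M_4=1$. The left side is then bounded. It suffices to show that it tends to zero along any sequence with $\|w\|_4\to0$ and $K$ convergent.

Given $\pi$, the covariance of $y$ is $\sum_jw_j^2x_{\pi(j)}x_{\pi(j)}^\top$. This matrix has mean $K$, and its entries have variance at most $2\|w\|_4^4$. The Lyapunov sum $\sum_jw_j^4\|x_{\pi(j)}\|^4$ has mean $\|w\|_4^4$. Hence $y$ converges in law to the centered Gaussian whose covariance is the limit of $K$. Since $\mathbb E\|y\|^4\le3$, the expectations of $|y||y|^\top$ converge as well. ∎
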